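# A Two-Thirds Law for Vector Field Stein Kernels on Sequences, and Its Failure for Scalar Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The KSD-B of Amin, Weinstein and Marks compares samples with a model of variable-length sequences. It is known to detect non-convergence when the model's mutation process drifts towards short sequences. We ask when any kernel can give this guarantee, subject only to the integrability condition used to define the KSD-B. We consider a prior $\pi$ whose probabilities change by a bounded factor under one mutation, together with all of its posteriors under likelihoods bounded above and away from zero. We prove that a single integrable vector field kernel detects non-convergence for all of these posteriors if and only if $\sum_X\pi(X)^\alpha<\infty$ for every $\alpha>2/3$. For profile hidden Markov models with positive parameters, this is an explicit bound on the probability of extending an insertion, equal to $1/2$ for uniform nucleotide emissions. Scalar fields obey no such law. For every $\alpha>0$ we construct a prior of the same kind, with $\sum_X\pi(X)^\alpha<\infty$, for which no integrable scalar field kernel, bounded or not, detects non-convergence for even one posterior. The results concern existence; we do not claim that our kernels are efficient to evaluate.

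## 1 Introduction

Sequence design often proceeds by sampling from a posterior, in which a generative prior is reweighted by the predicted probability of a desired property. The normalizing constant is unknown and the sampler is approximate, so the samples need to be checked. For this purpose Amin et al. [2022, 2023] introduced the KSD-B, a kernelized Stein discrepancy built from substitutions, insertions and deletions. A small KSD-B certifies the samples only if it detects non-convergence, meaning that it cannot tend to zero unless the samples converge to the model.

Amin et al. [2022], whose numbering we follow, prove this property under a drift assumption: in every long sequence, the deletion rate must exceed the insertion rate by a growing margin (their Assumption A.10). They also replace the usual scalar test functions with vector fields on pairs of neighbouring sequences. Two questions follow. How far can the assumption be weakened by choosing a better kernel? And are vector fields ever necessary? Their lower bound for scalar fields covers only bounded kernels, and they themselves give unbounded scalar kernels that succeed.

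In this paper we answer both questions for kernels that satisfy their integrability condition. First, for one known model of full support, a suitable vector field kernel exists exactly when the mean length is finite. Second, take a prior with bounded mutation ratios, and choose the kernel before a bounded likelihood is revealed. Then a suitable kernel exists exactly when the prior has finite Rényi entropy of every order above $2/3$. Third, there are priors well inside this range for which every scalar field kernel fails, even one designed for the particular posterior.

Convergence control for kernel Stein discrepancies was first studied by Gorham and Mackey [2017]. Their counterexamples, like those of Amin et al. [2022], concern bounded or decaying kernels, and we borrow their use of well-separated sample points. Barp et al. [2024] showed that bounded test functions can enforce tightness; Proposition 2.2(a) is a discrete form of that idea. Hodgkinson et al. [2020] studied scalar Stein kernels on countable spaces, and Baum et al. [2023] applied them to variable-length sequences. Our lower bounds assume nothing about the form or decay of the kernel, and they come with constructions that show what remains possible. The exponent $2/3$ also governs instance-optimal identity testing [Valiant and Valiant, 2017], although we know of no reduction between the two problems.

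## 2 Valid kernels for the KSD-B

In this section we recall the KSD-B and state the property that we will characterize.

**The Stein operator.** Let $\mathcal B$ be an alphabet of size $b\ge2$ and let $S$ be the set of finite strings over it, including the empty string $\emptyset$. Write $X\sim Y$ if one substitution, insertion or deletion takes $X$ to $Y\ne X$. Let $m(X,Y)=m(Y,X)$ count the mutations that do so. The resulting graph metric is the edit distance $d$.

Fix a continuous $\chi:(0,\infty)\to(0,\infty)$ with $\chi(t)=t\chi(1/t)$ [Zanella, 2020]. All models $p$ in this paper have full support. Define the rates and conductances
$$T_{p,X\to Y}=m(X,Y)\,\chi\!\left(\frac{p(Y)}{p(X)}\right),\qquad c_p(X,Y)=p(X)T_{p,X\to Y}=c_p(Y,X).$$
A vector field is a function on adjacent pairs with $f(X,Y)=-f(Y,X)$. The Stein operator is
$$\mathcal T_pf(X)=\sum_{Y\sim X}T_{p,X\to Y}f(X,Y).$$

**The discrepancy.** A vector field kernel $k$ is a kernel on adjacent pairs whose reproducing kernel Hilbert space $\mathcal H_k$ consists of vector fields. Put
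$$\xi_p(X)=\sum_{Y\sim X}T_{p,X\to Y}\,k_{(X,Y)},\qquad A_p(X)=\sum_{Y\sim X}T_{p,X\to Y}\,\|k_{(X,Y)}\|_k .$$
A distribution $q$ is *$p,k$-integrable* if $E_qA_p<\infty$. (We orient the rates as in the proof of Proposition A.1 of Amin et al. [2022].) For such $q$,
$$\text{KSD-B}_{p,k}(q)=\sup_{\|f\|_k\le1}E_q\mathcal T_pf=\|E_q\xi_p\|_k .$$
We call $k$ *deltable* if $\mathcal H_k$ contains every finitely supported vector field.

A *scalar field kernel* is the special case with features $\tilde k_Y-\tilde k_X$, for a kernel $\tilde k$ on $S$. Every element of its space is a gradient, $\nabla u(X,Y)=u(Y)-u(X)$.

**Valid kernels.** Integrability of $p$ itself is the condition under which Amin et al. show that the KSD-B vanishes at $p$ and detects convergence. It also says that the feature obtained by subsampling one mutation, as in their Section A.2.6, has finite expected norm. We impose nothing else.

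**Definition 2.1.** *A kernel $k$ is valid for $p$ if $p$ is $p,k$-integrable and, for $p,k$-integrable $q_n$, $\text{KSD-B}_{p,k}(q_n)\to0$ implies $q_n\to p$ in distribution.*

Call $f$ a *drift field* for $p$ if $\mathcal T_pf\ge1$ outside a finite set. Say that $k$ is *blind* for $p$ if there are empirical distributions $q_n$, supported on sequences of length at least $n$, with $\text{KSD-B}_{p,k}(q_n)\to0$. A blind kernel is not valid.

**Proposition 2.2.** *Say $p$ is $p,k$-integrable.*

*(a) If $k$ is deltable and $\mathcal H_k$ contains a drift field for $p$, then $k$ is valid for $p$.*

*(b) If $\mathcal H_k$ contains no drift field for $p$, then $k$ is blind for $p$.*

**Priors and posteriors.** A distribution $\pi$ is *regular* if there is an $R$ with $\pi(Y)\le R\,\pi(X)$ whenever $X\sim Y$. Let $\mathcal P(\pi)$ be the set of distributions $p\propto\pi w$ with $0<\inf w\le\sup w<\infty$.

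## 3 Existence and non-existence of valid kernels

In this section we state our results. They hold for every $\chi$ as above, and are proved in Appendix A.

**A known model needs only a finite mean length.** If the kernel may be built from the model, no drift assumption is needed.

**Proposition 3.1.** *A model $p$ of full support has a valid vector field kernel if and only if $E_p|X|<\infty$.*

The kernel in the proof can be taken bounded if $p$ is regular and the extensions of each $X$ have total probability $O(p(X))$. This covers the model in Proposition A.9 of Amin et al. [2022], so that proposition does not hold as stated there. The distributions in its proof are truncations of $p$, and do converge to $p$.

**A family of posteriors obeys a two-thirds law.** The kernel of Proposition 3.1 uses the prefix probabilities of $p$, which are generally unavailable for a posterior. We therefore let the kernel depend on the prior but not on the likelihood.

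**Theorem 3.2.** *Say $\pi$ is regular. The following are equivalent.*

*(i) Some vector field kernel is valid for every $p\in\mathcal P(\pi)$.*

*(ii) $\sum_X\pi(X)^\alpha<\infty$ for every $\alpha>2/3$.*

*If (ii) fails, there is a constant $H$, depending only on $\pi$, with the following property. Every $k$ for which $\pi$ is $\pi,k$-integrable is blind for some $p\propto\pi w$ with $H^{-1}\le w\le H$.*

A heuristic explains the exponent. Suppose the features near $X$ have norm $g(X)$. Integrability requires $\sum\pi g<\infty$. To contain test functions adapted to an arbitrary likelihood, $\mathcal H_k$ must resolve individual sequences, which suggests $\sum g^{-2}<\infty$. Hölder's inequality then gives
$$\sum\pi^{2/3}\le\Big(\sum\pi g\Big)^{2/3}\Big(\sum g^{-2}\Big)^{1/3}<\infty .$$

The heuristic is wrong at the threshold itself: (ii) allows $\sum\pi^{2/3}=\infty$. Our kernel resolves only a sparse covering set, and uses one fixed vector field to carry all other mass to that set. The lower bound must show that no such device gains an exponential factor.

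For the profile hidden Markov models (pHMMs) of Amin et al. [2022], the condition can be read from the parameters.

**Corollary 3.3.** *Say $\pi$ is a pHMM in which all permitted transitions and all emissions have positive probability. Let insertion state $l$ have self-transition probability $\theta_l$ and emission distribution $\rho_l$. One kernel is valid for all of $\mathcal P(\pi)$ if and only if*
$$\theta_l\le\Big(\sum_{a\in\mathcal B}\rho_l(a)^{2/3}\Big)^{-3/2}\quad\text{for every }l .$$

With uniform emissions the bound is $1/2$ for nucleotides and $20^{-1/2}\approx0.22$ for amino acids.

**Scalar fields obey no such law.** No Rényi entropy condition of positive order is enough for scalar fields, even when the model is known.

**Theorem 3.4.** *For every $\alpha\in(0,2/3]$ there is a regular $\pi$ with $\sum_X\pi(X)^\alpha<\infty$ such that:*

*(a) one vector field kernel is valid for every $p\in\mathcal P(\pi)$;*

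*(b) for every $p\in\mathcal P(\pi)$, every scalar field kernel $k$ for which $p$ is $p,k$-integrable is blind for $p$.*

A drift field $f$ defines a flow $c_pf$ that carries mass towards short sequences, and integrability limits the total distance that this mass travels. A vector field can choose a short route. A gradient behaves like an electrical current and follows the route of least resistance, which in our example is exponentially long. The gap between electrical and optimal routing is familiar for finite graphs [Kelner and Maymounkov, 2011]. Our route is an edit distance analogue of a circuit code [Klee, 1967].

## 4 Conclusion

We have determined exactly when a valid vector field kernel exists, for one model of full support and for the bounded reweightings of a regular prior. We have also shown that vector fields can succeed where all integrable scalar field kernels fail. The lower bounds use the edgewise integrability condition of Amin et al.; we do not claim them under the weaker condition $E_p\|\xi_p\|_k<\infty$. The priors in Theorem 3.4 are artificial, and an exact criterion for scalar fields remains open.

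## A Proofs

Section A.1 collects notation and elementary bounds, and Section A.2 proves Propositions 2.2 and 3.1. Sections A.3 and A.4 prove the two directions of Theorem 3.2. Section A.5 treats pHMMs, and Section A.6 treats scalar fields.

### A.1 Notation and preliminary bounds

Constants in $\lesssim$ and $\asymp$ may depend on the alphabet, $\chi$, the models, the kernel and fixed parameters. They never depend on sequences or lengths. Sums over $e$ run over unoriented edges. Let $\delta_{(X,Y)}$ be the vector field equal to $1$ on $(X,Y)$, $-1$ on $(Y,X)$ and $0$ elsewhere. Note that $\sum_Ym(X,Y)\le2b(|X|+1)$.

We have $E_pA_p=2\sum_ec_p(e)\|k_e\|_k$. So if $p$ is $p,k$-integrable, every $f\in\mathcal H_k$ has $\sum_ec_p(e)|f(e)|<\infty$. For such $f$ and bounded $\varphi$, pairing the two orientations of each edge gives
$$\sum_Xp(X)\varphi(X)\,\mathcal T_pf(X)=-\sum_ec_p(e)\,\nabla\varphi(e)f(e).\tag{1}$$
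In particular $E_p\mathcal T_pf=0$.

For $X\ne\emptyset$, let $X^-$ be $X$ without its last letter. For a finite measure $\mu$, let $\bar\mu(X)$ be the mass of all sequences with prefix $X$, including $X$ itself. Define
$$f_{\mu,p}=\sum_{X\ne\emptyset}\frac{\bar\mu(X)}{c_p(X,X^-)}\,\delta_{(X,X^-)} .$$
Then for $X\neq\emptyset$,
$$p(X)\,\mathcal T_pf_{\mu,p}(X)=\bar\mu(X)-\sum_{a\in\mathcal B}\bar\mu(Xa)=\mu(X).\tag{2}$$

Given a vector field $f_0$ and positive edge weights $\sigma$, we use the kernel
$$k=f_0\otimes f_0+\sum_e\sigma(e)^2\,\delta_e\otimes\delta_e.\tag{3}$$
It satisfies $\|k_e\|_k\le|f_0(e)|+\sigma(e)$. Its space contains $f_0$ and every vector field $f$ with $\sum_ef(e)^2/\sigma(e)^2<\infty$, so it is deltable.

If $\pi$ is regular and $p\in\mathcal P(\pi)$, then $p$ is regular. Since $\chi$ is continuous and positive,
$$p(X)\asymp\pi(X),\qquad c_p(X,Y)\asymp m(X,Y)\,\pi(X).\tag{4}$$
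Hence $p$ is $p,k$-integrable if and only if $\pi$ is $\pi,k$-integrable.

**Lemma A.1.** *For $0<\eta<1/b$ and $Y\in S$, $\;\sum_X\eta^{d(X,Y)}\le(1-b\eta)^{-(2|Y|+1)}$.*

*Proof.* An optimal alignment keeps, substitutes or deletes each letter of $Y$, and inserts a string into each of its $|Y|+1$ gaps. Summing over all such choices gives $(1+b\eta)^{|Y|}(1-b\eta)^{-(|Y|+1)}$. □

**Lemma A.2.** *Say $\pi$ is regular, and put $Z_L=\sum_{|X|=L}\pi(X)^{2/3}$. There is a $\beta>0$ with*
$$\pi(\emptyset)R^{-|X|}\le\pi(X)\le e^{-\beta|X|}.$$
*Condition (ii) of Theorem 3.2 holds if and only if $\limsup_LZ_L^{1/L}\le1$.*

*Proof.* The lower bound follows by deleting letters. For the upper bound, summing over all strings reached from $X$ by substitutions gives $1\ge\pi(X)(1+(b-1)/R)^{|X|}$. Therefore, for $\alpha>2/3$,
$$\big(\pi(\emptyset)R^{-L}\big)^{\alpha-2/3}Z_L\le\sum_{|X|=L}\pi(X)^\alpha\le e^{-\beta(\alpha-2/3)L}Z_L .$$
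The right inequality shows that $\limsup Z_L^{1/L}\le1$ implies (ii). The left shows that (ii) implies $\limsup Z_L^{1/L}\le R^{\alpha-2/3}$ for every $\alpha>2/3$. □

### A.2 Drift fields and known models

*Proof of Proposition 2.2.* (a) Say $\text{KSD-B}_{p,k}(q_n)\to0$. Testing with $\delta_{(X,Y)}$ gives
$$\frac{q_n(X)}{p(X)}-\frac{q_n(Y)}{p(Y)}\to0\quad\text{for }X\sim Y.$$
The graph is connected, so every subsequence has a further subsequence along which $q_n\to sp$ pointwise, for some $s\in[0,1]$. Let $f$ be a drift field. The function $\mathcal T_pf-1$ is non-negative outside a finite set, so Fatou's lemma gives
$$-1=\lim_nE_{q_n}(\mathcal T_pf-1)\ge s\,E_p(\mathcal T_pf-1)=-s .$$
Thus $s=1$, and $q_n\to p$.

(b) Let $v$ be the point of least norm in the closed convex hull of $\{\xi_p(X):|X|\ge n\}$. For $|X|\ge n$ we have $\mathcal T_pv(X)=\langle v,\xi_p(X)\rangle_k\ge\|v\|_k^2$. If $v\neq0$, a multiple of $v$ is a drift field. So $v=0$, and some finite convex combination with rational weights has norm below $1/n$. Take $q_n$ to be this combination. □

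*Proof of Proposition 3.1.* A valid kernel has a drift field $f$, by Proposition 2.2(b). Apply (1) with $\varphi=\mathbb 1(|X|\ge L)$. For large $L$, it bounds $p(|X|\ge L)$ by the sum of $c_p|f|$ over edges between lengths $L-1$ and $L$. Summing over $L$ gives $E_p|X|<\infty$.

Conversely, $f_0=f_{p,p}$ is a drift field by (2), and
$$\sum_ec_p(e)|f_0(e)|=\sum_{X\ne\emptyset}\bar p(X)=E_p|X| .$$
Use (3) with any $\sigma\le1$ such that $\sum_ec_p(e)\sigma(e)<\infty$, and apply Proposition 2.2(a). □

### A.3 Every integrable kernel fails above the threshold

Say (ii) fails and $\pi$ is $\pi,k$-integrable. By Lemma A.2 there is a $\delta>0$, depending only on $\pi$, such that $Z_L\ge e^{\delta L}$ for infinitely many $L$. Call these lengths *large*. Put
$$g(X)=\sum_{Y\sim X}m(X,Y)\|k_{(X,Y)}\|_k ,$$
so that $E_\pi g<\infty$ by (4).

**Step 1: smoothing the kernel's size.** Choose $K\ge R$ so that $\eta=Re^\delta/K$ satisfies $b\eta<1$ and $(1-b\eta)^{-2}\le e^\delta$. Define
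$$G(X)=\sup_Y\,(1+g(Y))\,K^{-d(X,Y)} .$$
We have $\pi(X)e^{-\delta|X|}\le\pi(Y)e^{-\delta|Y|}(Re^\delta)^{d(X,Y)}$. Bounding the supremum by a sum and applying Lemma A.1 gives
$$\sum_X\pi(X)G(X)e^{-\delta|X|}\le\sum_Y\pi(Y)(1+g(Y))\,e^{-\delta|Y|}\sum_X\eta^{d(X,Y)}\lesssim E_\pi(1+g)<\infty .$$
So $G$ is finite. Also $G\ge1+g$, and $G$ changes by a factor of at most $K$ across an edge. By Hölder's inequality,
$$Z_L\le\Big(\sum_{|X|=L}\pi G\Big)^{2/3}\Big(\sum_{|X|=L}G^{-2}\Big)^{1/3}.$$
The first sum is $\lesssim e^{\delta L}$. Therefore
$$\sum_{|X|=L}G(X)^{-2}\gtrsim e^{\delta L}\quad\text{for large }L.\tag{5}$$

**Step 2: a decoy model.** Fix an integer $a\ge1$ and a large length $L\ge a$. Let $\Omega=\{X:a\le|X|\le2L\}$, and define the finite measure
$$\nu(X)=G(X)^{-2}\,(2b^2)^{-\max(|X|-L,\,0)} .$$
It changes by a factor of at most $2b^2K^2$ across an edge. Define $\xi_\nu$ from the ratios of $\nu$, as for a model. Then $\|\xi_\nu(X)\|_k\lesssim g(X)\le G(X)$, uniformly in $a$ and $L$.

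The series $\sum_X\nu(X)\xi_\nu(X)$ converges absolutely edge by edge. It is zero, because the two orientations of each edge cancel. Since $G\ge1$,
$$\Big\|\sum_{X\in\Omega}\nu(X)\xi_\nu(X)\Big\|_k\lesssim\sum_{j<a}b^j+\sum_{j>2L}b^j(2b^2)^{-(j-L)}\le b^a+1.\tag{6}$$
Put $N=\nu(\Omega)$. By (5), $N\gtrsim e^{\delta L}$.

**Step 3: a separated sample from the decoy.** Give each $X\in\Omega$ an independent uniform priority, as in Luby [1986]. Let $B_X$ be the set of points of $\Omega$ within distance 2 of $X$. Let $I$ contain those $X$ whose priority is least in $B_X$. Then:

- distinct points of $I$ are at distance at least 3;
- $\Pr(X\in I)=1/|B_X|$;
- the events $X\in I$ and $X'\in I$ are independent when $d(X,X')>4$.

The random measure $\tilde q(X)=|B_X|\,\nu(X)\,\mathbb 1(X\in I)$ has mean $\nu$ on $\Omega$. Balls of radius $r\le4$ about points of $\Omega$ have size $\lesssim L^r$. Bound each non-zero covariance by the average of the two variances. For any Hilbert-valued $\psi$, this gives
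$$E\Big\|\sum_{X\in\Omega}(\tilde q(X)-\nu(X))\psi(X)\Big\|^2\lesssim L^6\sum_{X\in\Omega}\nu(X)^2\|\psi(X)\|^2 .$$
For both $\psi=1$ and $\psi=\xi_\nu$ we have $\nu\|\psi\|^2\lesssim1$, so the right side is $\lesssim L^6N$. By Markov's inequality, there is an outcome in which both deviations are $\lesssim L^3\sqrt N$.

If $L$ is big enough, this outcome has $\tilde q(S)\ge N/2$. By (6), the normalized measure $q$ satisfies
$$\|E_q\xi_\nu\|_k\lesssim\frac{L^3\sqrt N+b^a+1}{N}.\tag{7}$$
For fixed $a$, this tends to zero along the large lengths.

**Step 4: hiding the decoys in one likelihood.** Apply Steps 2 and 3 repeatedly, with $a_1=1$ and $a_{n+1}=2L_n+3$. Choose $L_n$ so that the left side of (7) is below $1/n$. This gives $\nu_n$, $I_n$ and $q_n$. Distinct points of $\bigcup_nI_n$ are at distance at least 3, so we may define
$$w(Y)=\frac{\nu_n(Y)\,\pi(X)}{\nu_n(X)\,\pi(Y)}\quad\text{if }Y\sim X\text{ for some }X\in I_n,$$
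and $w=1$ elsewhere. In particular $w=1$ on each $I_n$. We have $H^{-1}\le w\le H$ with $H=2b^2K^2R$, which depends only on $\pi$.

Let $p\propto\pi w$. For $X\in I_n$ and $Y\sim X$, we have $p(Y)/p(X)=\nu_n(Y)/\nu_n(X)$. Hence $\xi_p=\xi_{\nu_n}$ on $I_n$, and $\text{KSD-B}_{p,k}(q_n)<1/n$.

Each $q_n$ has finite support on lengths at least $a_n\ge n$. A small perturbation makes its weights rational, so $k$ is blind for $p$. This proves the last statement of Theorem 3.2, and with it (i)⇒(ii). □

### A.4 One kernel succeeds at and below the threshold

Say (ii) holds. By Lemma A.2,
$$r_L=\big\lceil\max(\sqrt L,\ \log Z_L)\big\rceil=o(L).$$
Consider only lengths $L\ge L_0$, where $L_0\geq 1$ is chosen so that $r_L\le L$ for all of them. Let $V_L\ge(L/r_L)^{r_L}$ be the size of a Hamming ball of radius $r_L$ in $\mathcal B^L$, and put $\Lambda_L=(L/r_L)^{1/12}$. Then
$$\Lambda_L\to\infty,\qquad\Lambda_L^{r_L}\le V_L^{1/12},\qquad\Lambda_L^{r_L}=e^{o(L)} .$$

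**Step 1: a sparse covering set.** We use the standard construction of dominating sets [Alon and Spencer, 2016]. Select each string of length $L$ independently with probability $V_L^{-5/6}$. Then add every string that has no selected string within Hamming distance $r_L$. Each string is included with probability at most $V_L^{-5/6}+\exp(-V_L^{1/6})\lesssim V_L^{-5/6}$.

So there is a set $D_L\subseteq\mathcal B^L$, within Hamming distance $r_L$ of every string of length $L$, such that
$$\sum_{Y\in D_L}\pi(Y)^{2/3}\lesssim V_L^{-5/6}Z_L .$$
For each $X\in\mathcal B^L$, fix a shortest substitution path $X=X_0,\dots,X_{j(X)}=z(X)$ to $D_L$. Thus $j(X)\le r_L$, and $z(X)=X$ on $D_L$. For $Y\in D_L$ define
$$\mu(Y)=\Lambda_L^{r_L}\sum_{X:\,z(X)=Y}\pi(X),$$
and set $\mu=0$ off $\bigcup_LD_L$. On $D_L$ we have $\pi\le\mu\le V_L^{13/12}R^{r_L}\pi$. Since $Z_L\le e^{r_L}$, for all sufficiently big $L$,
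$$\sum_{Y\in D_L}\mu(Y)^{2/3}\lesssim V_L^{-1/9}R^{r_L}Z_L\le\Big(eR\,(r_L/L)^{1/9}\Big)^{r_L}\le e^{-\sqrt L}.$$
In particular $\mu$ is finite. By subadditivity of $t\mapsto t^{2/3}$,
$$\sum_{X\ne\emptyset}\bar\mu(X)^{2/3}\le\sum_Y|Y|\,\mu(Y)^{2/3}<\infty.\tag{8}$$

**Step 2: a field that does not depend on the likelihood.** Define
$$f_0=\sum_{|X|\ge L_0}\pi(X)\sum_{i=0}^{j(X)-1}\frac{\Lambda_{|X|}^{\,i+1}}{c_\pi(X_i,X_{i+1})}\,\delta_{(X_i,X_{i+1})} .$$
Lemma A.2 gives $\pi(|X|=L)\le e^{-\beta L/3}Z_L\le e^{-\beta L/3+o(L)}$. Hence
$$\sum_ec_\pi(e)|f_0(e)|\le\sum_{L\ge L_0}\pi(|X|=L)\,r_L\Lambda_L^{r_L}<\infty.\tag{9}$$

Fix $p\in\mathcal P(\pi)$. By (4), there is a $\kappa\geq1$ such that $p\le\kappa\pi$ and $\kappa^{-1}\le c_p/c_\pi\le\kappa$. Take $L$ with $\Lambda_L\ge\kappa^2$, and $X\in\mathcal B^L\setminus D_L$. The path from $X$ contributes the following amounts to $p\,\mathcal T_pf_0$:

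- at its start, at least $\pi(X)\Lambda_L/\kappa\ge p(X)$;
- at an interior point $X_i$, at least $\pi(X)\Lambda_L^i(\Lambda_L/\kappa-\kappa)\ge0$;
- at its end, at least $-\kappa\Lambda_L^{r_L}\pi(X)$.

On $D_L$ we also have $p\le\kappa\mu$. Summing over paths, we find that outside a finite set,
$$p\,\mathcal T_pf_0\ge p-2\kappa\mu.\tag{10}$$
By (2) and (10), $f_0+2\kappa f_{\mu,p}$ is a drift field for $p$.

**Step 3: the kernel.** Choose positive numbers $\epsilon_e$ with $\sum_e\epsilon_e<\infty$. Put
$$\sigma(e)=\frac{\epsilon_e+\bar\mu(X)^{2/3}}{c_\pi(e)}\ \text{ if }e=\{X,X^-\},\qquad\sigma(e)=\frac{\epsilon_e}{c_\pi(e)}\ \text{ otherwise.}$$
Let $k$ be the kernel (3). It does not depend on $p$. By (4), (8) and (9), every $p\in\mathcal P(\pi)$ is $p,k$-integrable. Moreover,
$$\sum_e\frac{f_{\mu,p}(e)^2}{\sigma(e)^2}\le\kappa^2\sum_{X\ne\emptyset}\bar\mu(X)^{2/3}<\infty .$$
So the drift field $f_0+2\kappa f_{\mu,p}$ lies in $\mathcal H_k$. Proposition 2.2(a) now gives (ii)⇒(i). □

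### A.5 Profile hidden Markov models

*Proof of Corollary 3.3.* Order the hidden states as $s_0<i_0<s_1<i_1<\dots<s_J<i_J$. Here $s_0$ is the silent start state and the $i_l$ are the insertion states. A state may move to any later state or stop, and an insertion state may also repeat.

We first check regularity. A substitution changes the joint probability of a hidden path and a sequence by a bounded factor. For a deletion, remove the visit that emits the deleted letter. For an insertion just after a visit to $s_l$ or $i_l$, add a visit to $i_l$. Both maps take permitted paths to permitted paths, change joint probabilities by a bounded factor, and are at most $(2J+1)$-to-one. So $\pi$ is regular.

A path is determined by its number of visits to each state, so at most $(L+1)^{2J+1}$ paths emit $L$ letters. Hence $Z_L$ is within a polynomial factor of
$$\sum_{\text{paths}}\ \sum_{|X|=L}\Pr(\text{path},X)^{2/3}.$$
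Put $t_l=\theta_l^{2/3}\sum_a\rho_l(a)^{2/3}$. A path with $n_l$ visits to $i_l$ contributes $\asymp\prod_lt_l^{n_l}$, where $L-J\le\sum_ln_l\le L$. Every insertion state can emit all $L$ letters. Thus $Z_L^{1/L}\to\max_lt_l$, and the result follows from Lemma A.2 and Theorem 3.2. □

### A.6 The obstruction for scalar fields

We first derive a necessary condition for a gradient to be a drift field. Write $\mathcal E_p(\varphi)=\sum_ec_p(e)\,\nabla\varphi(e)^2$.

**Lemma A.3.** *Say $-\nabla u$ is a drift field for $p$ and $\sum_ec_p(e)|\nabla u(e)|<\infty$. Then there are a finite set $F$ and a constant $C$ with the following property. Let $\varphi$ be finitely supported, zero on $F$, and equal to 1 at $x$. If a path from $x$ to $\emptyset$ has all conductances at least $\gamma\in(0,1]$, then*
$$p(x)\,\gamma\le C\,\mathcal E_p(\varphi).$$

*Proof.* Choose a finite nonempty $F$ outside which $\mathcal T_p(-\nabla u)\ge1$. Add a constant to $u$ so that $\min_Fu=1$. By (1), every bounded $\psi\ge0$ that vanishes on $F$ satisfies
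$$E_p\psi\le\sum_ec_p(e)\,\nabla\psi(e)\nabla u(e).\tag{11}$$
Take $\psi=\min\{1,\max(1-u,0)\}$. This is a non-increasing function of $u$, so the right side is at most zero. Hence $\psi=0$, and $u\ge1$ everywhere.

Next take $\psi=\varphi^2/u$. On each edge $(X,Y)$ we have the ground state identity [Frank and Seiringer, 2008]
$$(\nabla\varphi)^2-\nabla(\varphi^2/u)\,\nabla u=u(X)u(Y)\big(\nabla(\varphi/u)\big)^2\ge0 .$$
So (11) gives $p(x)/u(x)\le\mathcal E_p(\varphi)$.

Finally, we may take the path to be simple. Summing along it gives
$$\gamma\,u(x)\le u(\emptyset)+\sum_ec_p(e)|\nabla u(e)|=:C .\qquad\square$$

*Proof of Theorem 3.4.* Fix $\alpha\in(0,2/3]$.

**Step 1: a long path that stays away from itself.** Choose $\eta<1/b$ and then $\varepsilon\in(0,1)$ so small that $(1-b\eta)^{-2}\eta^{-\varepsilon}\le4/3$. For independent uniform $X,Y\in\mathcal B^n$, Lemma A.1 gives
$$\Pr\big(d(X,Y)\le\varepsilon n\big)\le b^{-n}\eta^{-\varepsilon n}(1-b\eta)^{-(2n+1)}\lesssim(2/3)^n .$$

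Let $\ell=\ell_n=\lceil e^{n/10}\rceil$, and draw independent uniform $W_0,\dots,W_\ell\in\mathcal B^n$. For $i<\ell$, let $\Gamma_i$ consist of the strings obtained by overwriting the first $j$ letters of $W_i$ with those of $W_{i+1}$, for $0\le j\le n$. Let $\Gamma_\ell$ consist of the prefixes of $W_\ell$. The union $\Gamma=\Gamma^{(n)}$ is connected, contains $W_0$ and $\emptyset$, and has size $\lesssim n\ell$.

If $|i-i'|\ge2$, the length-$n$ strings of $\Gamma_i$ are uniform and independent of those of $\Gamma_{i'}$. Since $n^2\ell^2(2/3)^n\to0$, for big $n$ we can fix an outcome in which all such pairs are at distance above $\varepsilon n$. The prefix of $W_\ell$ of length $n-j$ is then at distance at least $\max(j,\varepsilon n-j)$ from $\Gamma_i$, for $i\le\ell-2$. Thus
$$d(\Gamma_i,\Gamma_{i'})\ge\varepsilon n/2\quad\text{whenever }|i-i'|\ge2.\tag{12}$$
Put $\tau=\lfloor\varepsilon n/6\rfloor$. For big $n$ we have $2\tau+1<\varepsilon n/2$.

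**Step 2: the prior.** Put $h=h_n=\ell^{-2/\alpha}$. Choose $R$ so large that $bR^{-\alpha}<1$ and, uniformly in $n$,
$$(1-bR^{-\alpha})^{-(2n+1)}\lesssim\ell^{\alpha/4},\qquad b^{2n}R^{-\tau}\lesssim h/\ell.\tag{13}$$
This is possible because $\log\ell$ and $\tau$ are both proportional to $n$, up to rounding.

Define the measure
$$\lambda_n=\ell^{-1/2}\,\delta_{W_0}+h\sum_{Y\in\Gamma}\delta_Y ,$$
whose mass tends to zero as $n\to\infty$. Choose an infinite set $\mathcal N$ of big lengths that is sparse in two senses. Each element is at least four times the previous one. For each $n\in\mathcal N$, the measures $\lambda_{n'}$ with $n'\in\mathcal N$, $n'>n$ have total mass at most $R^{-n}$. Let
$$\lambda=\delta_\emptyset+\sum_{n\in\mathcal N}\lambda_n,\qquad\tilde\pi(X)=\sum_Y\lambda(Y)\,R^{-d(X,Y)} .$$

The function $\tilde\pi$ changes by a factor of at most $R$ across an edge. By subadditivity, Lemma A.1 and (13),
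$$\sum_X\tilde\pi(X)^\alpha\lesssim1+\sum_{n\in\mathcal N}\big(\ell_n^{-\alpha/2}+n\ell_n^{-1}\big)\,\ell_n^{\alpha/4}<\infty .$$
So $\tilde\pi$ normalizes to a regular prior $\pi$ with $\sum\pi^\alpha<\infty$. Part (a) follows from Theorem 3.2.

**Step 3: a test function of small energy.** Fix $p\in\mathcal P(\pi)$ and $n\in\mathcal N$. For $X$ with $d(X,\Gamma)\le\tau$, let $i(X)$ be the index of a set $\Gamma_i$ nearest to $X$. For these $X$ define
$$\varphi(X)=\min\Big\{1,\ \max\Big(\frac{\ell-1-i(X)}{\ell-2},\ 0\Big)\Big\},$$
and put $\varphi=0$ elsewhere. By (12), $i(W_0)\le1$, so $\varphi(W_0)=1$. If $\varphi(X)>0$, then $X$ is within distance $\tau$ of a string of length $n$, so $n/2\le|X|\le2n$.

At any such $X$, the terms of $\lambda$ other than $\lambda_n$ contribute $\lesssim R^{-\tau}$ to $\tilde\pi(X)$. Indeed, the earlier terms are supported on lengths at most $n/4$, and the later ones have mass at most $R^{-n}$.

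Assign each edge with $\nabla\varphi\ne0$ to an endpoint $X$ with $\varphi(X)>0$, and call the other endpoint $X'$. There are two cases.

- *$d(X,\Gamma)=\tau$.* Then $\lambda_n$ also contributes $\lesssim R^{-\tau}$, so $\tilde\pi(X)\lesssim R^{-\tau}$.
- *$d(X,\Gamma)<\tau$.* Then $d(X',\Gamma)\le\tau$, and (12) gives $|i(X)-i(X')|\le1$. So $|\nabla\varphi|\lesssim1/\ell$. Also $d(X,W_0)\ge\tau$, since otherwise (12) would give $i(X),i(X')\le1$ and hence $\nabla\varphi=0$.

In both cases,
$$\tilde\pi(X)\,(\nabla\varphi)^2\lesssim R^{-\tau}+\frac h{\ell^2}\sum_{Y\in\Gamma}R^{-d(X,Y)} .$$
There are at most $b^{2n+1}$ choices of $X$, and each has $\sum_{X'}m(X,X')\lesssim n$. By (4), Lemma A.1 and (13),
$$\mathcal E_p(\varphi)\lesssim n\Big(\frac h\ell+\frac h{\ell^2}\,n\ell\cdot\ell^{1/4}\Big)\lesssim n^2h\,\ell^{-3/4}.\tag{14}$$

**Step 4: the contradiction.** We have $p(W_0)\gtrsim\ell^{-1/2}$. Since $\tilde\pi\ge h$ on $\Gamma$, a path within $\Gamma$ joins $W_0$ to $\emptyset$ with all conductances at least some $\gamma\asymp h$. By (14),
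$$\frac{p(W_0)\,\gamma}{\mathcal E_p(\varphi)}\gtrsim\frac{\ell_n^{1/4}}{n^2}\longrightarrow\infty\quad\text{along }\mathcal N .$$
The support of $\varphi$ eventually avoids any finite set. So by Lemma A.3, no gradient with $\sum_ec_p(e)|\nabla u(e)|<\infty$ is a drift field for $p$.

If $k$ is a scalar field kernel and $p$ is $p,k$-integrable, every element of $\mathcal H_k$ is such a gradient. By Proposition 2.2(b), $k$ is blind for $p$. This proves part (b). □
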